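# On the existence of convergent MAOR methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonsingular block $p$-cyclic matrix whose cyclic pattern has $m-1$ blocks below the diagonal, the modified AOR (MAOR) method has $p$ relaxation factors and $m-1$ acceleration parameters. We determine when they can be chosen so that the method converges. Let $J$ be the Jacobi matrix and $B$ a smallest diagonal block of $J^p$. Suitable complex parameters exist if and only if $1$ can be joined to $\infty$ by a chain of $m$ discs of the Riemann sphere containing no eigenvalue of $B$. Real parameters correspond to discs symmetric about the real axis, and for these an explicit test is given. Complex parameters always exist if $B$ has fewer than $3m$ distinct eigenvalues, and this number is best possible. For consistently ordered matrices with blocks of equal order which admit a chain, the optimum spectral radius over complex parameters lies between $\tanh(d/2p)$ and $\tanh(d/2)$, where $d$ is the infimum of the hyperbolic lengths of the chains. Both bounds are sharp.

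*Keywords:* Linear systems; MAOR method; MSOR method; Convergence; Chain of discs; Optimum spectral radius

*AMS classification:* 65F10; 30C15

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is nonsingular and block $p$-cyclic [14]. The basic example is the two-cyclic matrix

$$A=\begin{pmatrix}D_1&-H_1\\-H_2&D_2\end{pmatrix}. \tag{1.2}$$

For (1.2), the MSOR method of Young [15, Ch. 8] has two relaxation factors $\omega_1,\omega_2$. The MAOR method of Hadjidimos, Psimarni and Yeyios [6] adds an acceleration parameter $\gamma$.

Song [13] gave convergence regions for this method when (1.2) is Hermitian positive definite, an H-matrix or an M-matrix. He also proved that, if the Jacobi eigenvalues are real and of modulus less than one, the optimum MAOR and MSOR methods have the same spectral radius. In that case nothing is gained from $\gamma$.

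This suggests asking what the acceleration parameters can achieve in general. *For which matrices does a convergent MAOR method exist at all?*

For an extrapolated first-order scheme the answer is classical: $1$ must lie outside the convex hull of the spectrum (see [5]). Extrapolation arguments give sufficient conditions for the AOR method [8]. The MSOR method is related to two-step methods [7], and the convergence region of a *given* multistep method is described by a rational function [4, 11]. In control theory it is known that more memory can enlarge the class of systems which can be stabilized simultaneously (see, e.g., [16]). We know of no exact existence criterion for the MAOR method with an arbitrary complex spectrum.

In this paper we give such a criterion, for every $p$ and every ordering of the cycle. The convex hull condition says that one disc of the Riemann sphere contains $1$ and $\infty$ and avoids the spectrum. We show that each acceleration parameter allows exactly one more disc (Theorem 3.1).

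For real parameters this gives a finite test (Theorem 3.2). For complex parameters it gives the least order at which every MAOR method can fail, which is $12$ for (1.2) (Theorem 3.3). In Section 4, for consistently ordered matrices with blocks of equal order and for complex parameters, the optimum spectral radius is bounded on both sides by the lengths of the chains. The optimum value in [13] is a case of equality.

We write $\sigma(X)$ and $\rho(X)$ for the spectrum and the spectral radius of $X$, and $\mathbb D$ for the open unit disc. A *disc* is the image of $\mathbb D$ under a Möbius map. Thus half-planes and exteriors of circles are discs. A disc is *symmetric* if it is invariant under complex conjugation.

**Definition 1.1.** Let $\Sigma\subset\mathbb C$ be finite. A *$k$-chain* for $\Sigma$ consists of points $z_0=1,z_1,\dots,z_k=\infty$ and discs $\Delta_1,\dots,\Delta_k$ such that

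$$z_{j-1},z_j\in\Delta_j,\qquad \Delta_j\cap\Sigma=\emptyset,\qquad j=1,\dots,k.$$

It is *real* if the points lie in $\mathbb R\cup\{\infty\}$ and the discs are symmetric.

Repetitions are allowed, so a $k$-chain also yields a $(k+1)$-chain.

**Definition 1.2.** Let a Möbius map $\varphi_j$ take $\Delta_j$ onto $\mathbb D$ and $z_{j-1}$ to $0$. The hyperbolic length $d_j$ of the $j$th link is given by $\tanh(d_j/2)=|\varphi_j(z_j)|$. The *length* of the chain is $d_1+\dots+d_k$.

Measuring distances by the round discs of a domain is the idea behind the metric of Kulkarni and Pinkall [10]. Here the number of discs is prescribed.

## 2. MAOR method

Let $D=\operatorname{diag}(D_1,\dots,D_p)$, $p\ge2$, be the block diagonal part of $A$, with $D_j$ nonsingular of order $n_j$. Write

$$J=I-D^{-1}A=L+U,$$

with $L$ and $U$ strictly lower and upper block triangular. We assume throughout that there is a $p$-cycle $\pi$ such that $J_{jk}=0$ unless $k=\pi(j)$. Put

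$$\mathcal I=\{j:\pi(j)<j\},\qquad m=|\mathcal I|+1,$$

so that $2\le m\le p$. The consistent ordering, in which $\pi(j)=j-1$ for $j>1$, has $m=p$. For (1.2) we have $m=p=2$.

With $\Omega=\operatorname{diag}(\omega_jI_{n_j})$, $\omega_j\ne0$, and $\Gamma=\operatorname{diag}(\gamma_jI_{n_j})$, the MAOR iteration matrix is

$$\mathscr L_{\Omega,\Gamma}=(I-\Gamma L)^{-1}[I-\Omega+(\Omega-\Gamma)L+\Omega U].$$

It depends on $\gamma_j$ only for $j\in\mathcal I$, and we set the other $\gamma_j$ equal to zero. The MSOR method is the case $\gamma_j=\omega_j$, $j\in\mathcal I$. The method converges if and only if $\rho(\mathscr L_{\Omega,\Gamma})<1$.

Fix an index $j_*$ for which $n_j$ takes its least value $n_*$. Let $B$ be the corresponding diagonal block of $J^p$, and let

$$\Sigma=\sigma(B).$$

Then $1\notin\Sigma$, because $A$ is nonsingular. If all $n_j$ are equal, then $\sigma(J^p)=\Sigma$. Otherwise $\sigma(J^p)=\Sigma\cup\{0\}$. All chains below are chains for this $\Sigma$. Finally, let

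$$P(\lambda)=\prod_{j=1}^p(\lambda+\omega_j-1),\qquad Q(\lambda)=\prod_{j=1}^p(\omega_j-\gamma_j+\gamma_j\lambda). \tag{2.1}$$

Part (a) of the next lemma is the usual eigenvalue relation (cf. [6, 13]), with multiplicities.

**Lemma 2.1.** (a) *We have*

$$\det(\lambda I-\mathscr L_{\Omega,\Gamma})=\det\big(P(\lambda)I-Q(\lambda)B\big)\prod_{j=1}^p(\lambda+\omega_j-1)^{n_j-n_*}. \tag{2.2}$$

(b) *Any two polynomials with*

$$\deg P=p,\qquad \deg Q\le m-1,\qquad P(1)=Q(1)\ne0 \tag{2.3}$$

*have the form* (2.1), *up to a common constant factor. The numbers $1-\omega_j$ may be taken to be the zeros of $P$ in any order. If all zeros of $P$ and $Q$ are real, the parameters are real.*

**Proof.** Since $\det(I-\Gamma L)=1$, the left side of (2.2) is the determinant of the matrix with diagonal blocks $(\lambda+\omega_j-1)I$ and blocks $-(\omega_j-\gamma_j+\gamma_j\lambda)J_{j,\pi(j)}$ in the positions $(j,\pi(j))$. Eliminating all block unknowns except the one with index $j_*$ gives (2.2).

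For (b), let $1-\omega_j$ be the zeros of $P$. Write $Q(\lambda)/Q(1)=\prod_{j\in\mathcal I}(1+\theta_j(\lambda-1))$ and put $\gamma_j=\theta_j\omega_j$. $\square$

## 3. Convergence

### 3.1. A necessary and sufficient condition

We use Walsh's coincidence theorem [12, Section 3.4] in the following form. *If a symmetric polynomial $\Psi(\zeta_1,\dots,\zeta_p)$ has degree at most one in each variable, and $\zeta_1,\dots,\zeta_p\in\mathbb D$, then $\Psi(\zeta_1,\dots,\zeta_p)=\Psi(\zeta,\dots,\zeta)$ for some $\zeta\in\mathbb D$.*

**Lemma 3.1.** *If $\rho(\mathscr L_{\Omega,\Gamma})\le r$ with $0<r<1$, then there is an $m$-chain with $\tanh(d_j/2)\le r$ for every $j$. If the parameters are real, the chain can be taken real.*

**Proof.** Let $\hat P$ and $\hat Q$ be the symmetric polynomials in $p$ variables, of degree at most one in each, such that

$$\hat P(\zeta,\dots,\zeta)=\zeta^pP(r/\zeta),\qquad \hat Q(\zeta,\dots,\zeta)=\zeta^pQ(r/\zeta).$$

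Let $\tau\in\Sigma$. The polynomial $\zeta^p(P-\tau Q)(r/\zeta)$ equals $r^p$ at $\zeta=0$, and by (2.2) it has no zero in $\mathbb D$. By Walsh's theorem, $\hat P-\tau\hat Q$ has no zero in $\mathbb D^p$. Hence $F=\hat P/\hat Q$ is a well-defined map from $\mathbb D^p$ to the Riemann sphere, and it omits $\Sigma$. Put

$$z_j=F(\underbrace{r,\dots,r}_{p-j},\underbrace{0,\dots,0}_{j}),\qquad j=0,\dots,m.$$

Then $z_0=P(1)/Q(1)=1$. Since $\deg Q\le m-1$, every monomial of $\hat Q$ involves at least $p-m+1$ variables. Therefore $z_m=\infty$.

The function $\zeta\mapsto F(r,\dots,r,\zeta,0,\dots,0)$, with $j-1$ zeros, takes $r$ to $z_{j-1}$ and $0$ to $z_j$. It is either a Möbius map or a constant. In the first case let $\Delta_j$ be the image of $\mathbb D$, so that $\tanh(d_j/2)=r$. In the second case let $\Delta_j$ be a small disc about $z_j$, so that $d_j=0$.

For real parameters all these functions have real coefficients, and the chain is real. $\square$

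**Theorem 3.1.** (a) *A convergent MAOR method with complex parameters exists if and only if there is an $m$-chain.*

(b) *A convergent MAOR method with real parameters exists if and only if there is a real $m$-chain.*

**Proof.** Necessity follows from Lemma 3.1. For sufficiency take a chain, real in case (b), with the least possible number $k\le m$ of discs. By minimality, consecutive points are distinct and $z_0,\dots,z_{k-1}$ are finite.

*Step 1: We may assume that $0$ lies in at most one disc.* By minimality, $0$ cannot lie in two nonconsecutive discs. Suppose $0\in\Delta_i\cap\Delta_{i+1}$. Then $z_{i-1}\ne0$. Replace $\Delta_i$ by the disc

$$\{z\in\Delta_i:|\varphi_i(z)|<|\varphi_i(0)|\},$$

which contains $z_{i-1}$ and has $0$ on its boundary. Replace $z_i$ by a point of this disc so close to $0$ that it lies in $\Delta_{i+1}$. In case (b) the new disc is symmetric and the point can be taken real. This proves the claim. In particular, now $z_j\ne0$ for all $j$.

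*Step 2: The polynomials.* Put $\ell_k(\tau)=1$ and $\ell_j(\tau)=c_j(z_j-\tau)$ for $j<k$, with constants $c_j\neq0$. The Möbius map $u_j=\ell_{j-1}/\ell_j$ takes $z_{j-1}$ to $0$ and $z_j$ to $\infty$. So it takes the complement of $\Delta_j$ onto a bounded closed disc not containing $0$. We can therefore choose $c_{k-1},\dots,c_0$ in turn, real in case (b), so that

$$\operatorname{Re}u_j(\tau)>0\qquad\text{for }\tau\notin\Delta_j. \tag{3.1}$$

For $\varepsilon>0$ define

$$h_\tau(\nu)=\sum_{j=0}^k(-1)^j\varepsilon^{(k-j)(k-j+1)/2}\ell_j(\tau)\nu^j=h_0(\nu)-\tau g(\nu),$$

$$P(\lambda)=\lambda^{p-k}h_0(1-\lambda),\qquad Q(\lambda)=g(1-\lambda).$$

Here $\deg g=k-1$ and $h_0(0)=g(0)\ne0$. Hence (2.3) holds.

*Step 3: The zeros.* Let $\tau\in\Sigma\cup\{0\}$, so that all $\ell_j(\tau)\ne0$, and let $\varepsilon\to0$. Fix $j\in\{1,\dots,k\}$ and substitute $\nu=\varepsilon^{k-j+1}y$. The exponent of $\varepsilon$ in the $i$th term of $h_\tau$ exceeds that in the $(i-1)$th term by $i-j$. After division by the lowest power of $\varepsilon$, the polynomial $h_\tau$ thus tends to

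$$\pm y^{j-1}\big(\ell_{j-1}(\tau)-\ell_j(\tau)y\big).$$

The polynomial

$$(P-\tau Q)(1-\nu)=h_\tau(\nu)+\big((1-\nu)^{p-k}-1\big)h_0(\nu),$$

divided by the same power, has the same limit. By Hurwitz's theorem, $P-\tau Q$ has $k$ zeros

$$\lambda_j=1-\varepsilon^{k-j+1}\big(u_j(\tau)+o(1)\big),\qquad j=1,\dots,k. \tag{3.2}$$

Its other $p-k$ zeros tend to $0$, because $P-\tau Q\to\lambda^{p-k}(\lambda-1)^k$.

Let $\varepsilon$ be small. By (3.1) and (3.2), all zeros of $P-\tau Q$ lie in $\mathbb D$ for every $\tau\in\Sigma$. By Step 1, all zeros of $P$, with at most one exception, lie in $\mathbb D$ as well. In Lemma 2.1(b) we take the exceptional zero, if there is one, as $1-\omega_{j_*}$. The corresponding factor in (2.2) has exponent zero. Hence $\rho(\mathscr L_{\Omega,\Gamma})<1$.

In case (b), $h_0$ and $g$ are real polynomials with no vanishing coefficient. The same substitutions show that, for small $\varepsilon$, the zeros of each have distinct moduli. They are therefore real, and so are the parameters. $\square$

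**Remark 3.1.** For (1.2), even a complex MSOR method can converge only if there is a $1$-chain. Indeed, in this case $P-\tau Q=\lambda^2-\beta(\tau)\lambda+c$, with $\beta$ affine and $c$ constant. By the Schur–Cohn test, both zeros lie in $\mathbb D$ if and only if $|\beta-c\bar\beta|<1-|c|^2$. This condition is convex in $\tau$ and fails at $\tau=1$. So $1$ must lie outside the convex hull of $\Sigma$. The second disc is due entirely to the freedom in $\gamma$.

### 3.2. Real parameters

Let $S=I-B$. For a square matrix $X$ put

$$\alpha(X)=\max\Big\{0,\ \max_{t\in\sigma(X)}\operatorname{Re}t\Big\}.$$

If $X$ has no eigenvalue in $[0,\infty)$, define

$$\Phi(y)=y+\frac1{\alpha\big((X-yI)^{-1}\big)},\qquad y_0=0,\qquad y_j=\Phi(y_{j-1}),$$

with the conventions $1/0=\infty$ and $\Phi(\infty)=\infty$.

**Theorem 3.2.** *A convergent MAOR method with real parameters exists if and only if, for $X=S$ or for $X=-S$, the matrix $X$ has no positive eigenvalue and $y_{m-1}>\alpha(X)$.*

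*In particular, for the two-cyclic matrix* (1.2) *such a method exists if and only if*

$$\alpha(S)\,\alpha(S^{-1})<1\qquad\text{or}\qquad\alpha(-S)\,\alpha(-S^{-1})<1. \tag{3.3}$$

**Proof.** In the variable $t=1-\tau$, chains join $0$ to $\infty$ and avoid $\sigma(S)$. For $0\le s<s'\le\infty$, let $E(s,s')$ be the closed symmetric disc which meets the extended real axis in $[s,s']$. We claim that a real $m$-chain exists if and only if, for $X=S$ or $X=-S$, there are points

$$0=s_0<s_1<\dots<s_m=\infty\quad\text{with}\quad E(s_{j-1},s_j)\cap\sigma(X)=\emptyset,\quad j=1,\dots,m. \tag{3.4}$$

Given (3.4), slightly larger open discs form a chain.

Conversely, the discs of a real chain meet the extended real axis in $m$ open arcs. Their union is connected and contains $0$ and $\infty$, so after a change of sign it contains $[0,\infty]$. If one arc meets $[0,\infty]$ in a disconnected set, then it contains $[-\infty,0]$. We then change the sign again and use this arc alone. In either case $[0,\infty]$ can be divided into $m$ intervals, each contained in one arc. A symmetric disc containing $[s,s']$ contains $E(s,s')$, and the claim follows.

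Condition (3.4) excludes positive eigenvalues, so assume that $X$ has none. For finite $s'>s$ we have

$$E(s,s')=\{s\}\cup\Big\{t:\operatorname{Re}\frac1{t-s}\ge\frac1{s'-s}\Big\}.$$

This disc avoids $\sigma(X)$ if and only if $s'<\Phi(s)$. The function $\Phi$ is continuous with values in $(0,\infty]$, and $\Phi(s)>s$ for finite $s$. It is nondecreasing, because the discs $E(s,s')$ shrink as $s$ increases.

By induction, the values of $s_j$ permitted by the first $j$ conditions in (3.4) fill the interval $(0,y_j)$, for $1\le j<m$. The last disc avoids $\sigma(X)$ if and only if $s_{m-1}>\alpha(X)$. Together with Theorem 3.1(b), this proves the first statement.

For $m=2$ we have $y_1=1/\alpha(X^{-1})$. The inequality $\alpha(X)\alpha(X^{-1})<1$ already excludes positive eigenvalues, and (3.3) follows. $\square$

**Example 3.1.** Let $\Pi$ be a cyclic permutation matrix of order $3$. In (1.2) take $D_1=D_2=H_1=I$ and $H_2=I-\Pi$. Then $S=\Pi$. The point $1$ is the centroid of $\Sigma$, so every MSOR method diverges by Remark 3.1. However, $\alpha(-S)\alpha(-S^{-1})=1/4$, so (3.3) holds. In fact, for

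$$\omega_1=1+\tfrac{\sqrt3}2,\qquad\omega_2=1-\tfrac{\sqrt3}2,\qquad\gamma_2=1/\omega_1,$$

the eigenvalues of the MAOR matrix solve $(1-\lambda)^2-(1+t)(1-\lambda)+t/4=0$ with $t^3=1$. All of them have modulus $\sqrt3/2$.

### 3.3. Matrices with few eigenvalues

By Theorem 3.2, two real points of $\Sigma$ on opposite sides of $1$ rule out all real parameters. Complex parameters are harder to rule out.

**Theorem 3.3.** (a) *If $B$ has fewer than $3m$ distinct eigenvalues, then a convergent MAOR method with complex parameters exists. In particular, this holds whenever $n<3mp$.*

(b) *For every $p$ and $\pi$ there is a real nonsingular matrix $A$ of order $3mp$, with $D=I$, for which every MAOR method diverges.*

**Proof.** (a) By Theorem 3.1 it suffices to find an $m$-chain. Regard $V=\Sigma\cup\{1,\infty\}$ as a subset of the unit sphere in $\mathbb R^3$, by stereographic projection.

Suppose first that $V$ lies on a circle. On one side of it take two overlapping discs which touch the circle only at $1$ and only at $\infty$, respectively. Slightly enlarged, they form a $2$-chain.

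Otherwise the convex hull of $V$ is a three-dimensional polytope with vertex set $V$. The graph of such a polytope is $3$-connected [2]. So there are three paths from $1$ to $\infty$, no two of which share an inner vertex. Since $|\Sigma|<3m$, one of them, say $v_0=1,v_1,\dots,v_k=\infty$, has $k\le m$ edges.

Infinitely many planes meet the polytope exactly in the edge $v_{j-1}v_j$. Each of them cuts off a spherical cap whose closure meets $V$ only in $v_{j-1}$ and $v_j$. Different circles through these two points have different tangents there. We can therefore choose the caps in turn so that consecutive boundary circles cross at their common vertex. Then consecutive open caps overlap.

If $k=1$, enlarge the cap slightly. If $k\ge2$, replace the first cap by a slightly larger one tangent to it at $v_1$, and the last by a slightly larger one tangent to it at $v_{k-1}$. The first cap now contains $1$, the last contains $\infty$, and no open cap meets $\Sigma$. This is a $k$-chain.

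If $n<3mp$, then $|\Sigma|\le n_*\le n/p<3m$.

(b) We first prove the following claim. *A disc containing points $u,v$ with $|u|\le R/4$ and $|v|\ge4R$ contains one of the three points $R,\ Re^{\pm2\pi i/3}$.*

Take $R=1$ and write the disc as $a|t|^2+2\operatorname{Re}(\bar\beta t)+c>0$, with $a,c$ real. If it contains no cube root of unity, then $a+c+|\beta|\le0$. With $x=|u|$ and $y=1/|v|$ we have

$$ax^2+2|\beta|x+c>0,\qquad a+2|\beta|y+cy^2>0.$$

Multiply these by $1-y^2$ and $1-x^2$, add, and divide by $1-xy$. The result is

$$(1+xy)(a+c)+2(x+y)|\beta|>0.$$

As $a+c\le0$ and $x,y\le1/4$, the left side is at most $a+c+|\beta|\le0$. This contradiction proves the claim.

Now let $S=\operatorname{diag}(\Pi,16\Pi,\dots,16^{m-1}\Pi)$, with $\Pi$ as in Example 3.1. Take all blocks of order $3m$, let one of the blocks $J_{j,\pi(j)}$ be $I-S$, and let the others be $I$. Then $B=I-S$.

Suppose there is an $m$-chain, and put $t_j=1-z_j$. We have $t_0=0$. The claim with $R=16^{j-1}$ gives, by induction, $|t_j|<16^j/4$ for $j=1,\dots,m$. This contradicts $t_m=\infty$. By Theorem 3.1, every MAOR method diverges. $\square$

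**Remark 3.2.** Thus every nonsingular system with a matrix (1.2) of order at most $11$ can be solved by a complex MAOR method, but not every system of order $12$. Also, the set $\Sigma$ in (b) has an $(m+1)$-chain, by the proof of (a). So each further acceleration parameter strictly enlarges the class of admissible spectra.

## 4. Optimum spectral radius

The parameters in the proof of Theorem 3.1 are designed only to converge, and they may do so slowly. We now construct complex parameters whose spectral radius is controlled by the length of the chain.

The following lemma joins $k$ linear polynomials into one stable polynomial of degree $k$. The case $k=2$ was suggested by the complex geodesics of the $\ell^1$ ball (see [9]). The formula resembles the blending of local interpolants in [3].

Fix $0<x_0<\dots<x_k$. Call a family $f=(f_1,\dots,f_k)$ of polynomials $f_j(w)=a_j+b_jw$ *matched* if $f_j(x_j)=f_{j+1}(x_j)$ for $0<j<k$. For such a family put

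$$q[f](w)=G(w)\sum_{j=1}^k\Big(\frac1{x_{j-1}^2-w^2}-\frac1{x_j^2-w^2}\Big)f_j(w), \tag{4.1}$$

where $G(w)=(x_0-w)(x_k-w)\prod_{i=0}^k(x_i+w)$.

**Lemma 4.1.** *Let $f$ be matched.*

(a) *$q[f]$ is a polynomial of degree at most $k$, and it depends linearly on $f$. Moreover,*

$$q[f](x_0)=C_0f_1(x_0),\qquad q[f](x_k)=C_1f_k(x_k),$$

*with positive constants $C_0,C_1$ independent of $f$.*

(b) *If $\operatorname{Re}(a_j\bar b_j)>0$ for all $j$, then $q[f]$ has degree $k$ and all its zeros lie in $\operatorname{Re}w<0$.*

**Proof.** (a) The poles of the sum at $x_1,\dots,x_{k-1}$ cancel because $f$ is matched. The other poles are cancelled by $G$. The sum is $O(w^{-3})$ at infinity and $\deg G=k+3$, which gives the bound on the degree. At $x_0$ and at $x_k$ only one fraction contributes, and

$$C_0=(x_k-x_0)\prod_{i>0}(x_i+x_0),\qquad C_1=(x_k-x_0)\prod_{i<k}(x_i+x_k).$$

(b) Let $a(x)$ and $b(x)$ be the step functions equal to $a_j$ and $b_j$ on $(x_{j-1},x_j)$. The function $F(x)=a(x)+b(x)x$ is continuous, and $F'=b$. Integrals without limits are over $[x_0,x_k]$.

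*Step 1: The degree is $k$.* The coefficient of $w^k$ is $\sum_j(x_j^2-x_{j-1}^2)b_j=2T(x_k)$, where $T(x)=\int_{x_0}^xy\,b(y)\,dy$. We have

$$\operatorname{Re}(T'\bar F)=x\operatorname{Re}(a\bar b)+x^2|b|^2>0.$$

If $T(x_k)=0$, then two integrations by parts give

$$0<\operatorname{Re}\int T'\bar F=-\operatorname{Re}\int\bar T\,\frac{T'}x=-\int\frac{|T|^2}{2x^2},$$

which is impossible.

*Step 2: There is no zero $w=i\eta$, $\eta\in\mathbb R$.* For such a $w$ put

$$N(x)=x^2+\eta^2,\qquad\Lambda(x)=a(x)+b(x)w,\qquad\phi(x)=\frac{F(x)}{x-w},$$

and now let

$$T(x)=\int_{x_0}^x\frac{2y\,\Lambda(y)}{N(y)^2}\,dy.$$

Then $q[f](w)=G(w)T(x_k)$ and $G(w)\neq0$. Suppose that $T(x_k)=0$. The function $\phi$ is continuous, and

$$\phi=b+\frac{\Lambda}{x-w},\qquad\phi'=-\frac{\Lambda}{(x-w)^2}.$$

Since $w$ is imaginary, the first identity gives

$$\operatorname{Re}(\Lambda\bar\phi)=\operatorname{Re}(a\bar b)+\frac{x|\Lambda|^2}N>\frac{x|\Lambda|^2}N.$$

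Multiplying by $2x/N^2$ and integrating, we obtain

$$\operatorname{Re}\int T'\bar\phi>\int\frac N2|T'|^2. \tag{4.2}$$

On the other hand, $N=(x-w)(x+w)$, so the second identity gives

$$-\phi'=\frac{(x+w)^2}{2x}\,T'=\Big(\frac{x^2-\eta^2}{2x}+i\eta\Big)T'.$$

As $T$ vanishes at both ends, integration by parts yields

$$\begin{aligned}\operatorname{Re}\int T'\bar\phi=-\operatorname{Re}\int\bar T\phi'&=\int\frac{x^2-\eta^2}{4x}\big(|T|^2\big)'-\eta\operatorname{Im}\int\bar TT'\\&\le-\int\frac N{4x^2}|T|^2+|\eta|\int|T|\,|T'|.\end{aligned} \tag{4.3}$$

But

$$\frac N2|T'|^2+\frac N{4x^2}|T|^2\ge\frac N{\sqrt2\,x}|T|\,|T'|\ge|\eta|\,|T|\,|T'|,$$

so (4.2) and (4.3) contradict each other.

*Step 3: The zeros lie in the left half-plane.* The families allowed in (b) have the form $f_j=b_j(w+s_j)$. Here $b_1\ne0$ and the $s_j$ with $\operatorname{Re}s_j>0$ are arbitrary, and

$$b_{j+1}=b_j\,\frac{x_j+s_j}{x_j+s_{j+1}}.$$

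These families form a connected set. By Steps 1 and 2, the number of zeros of $q[f]$ in $\operatorname{Re}w<0$ is constant on this set. For $f_1=\dots=f_k=w+1$ the sum in (4.1) telescopes, and

$$q[f](w)=(x_k^2-x_0^2)(w+1)\prod_{0<i<k}(x_i+w).$$

So the number is $k$. $\square$

From now on we assume that

$$m=p,\qquad\Sigma=\sigma(J^p),\qquad\text{and a $p$-chain exists.} \tag{4.4}$$

The first two conditions hold for every consistently ordered matrix with blocks of equal order. Let

$$\rho_o=\inf\rho(\mathscr L_{\Omega,\Gamma}),\qquad d=\inf\sum_{j=1}^pd_j,\qquad d^*=\inf\max_{1\le j\le p}d_j,$$

where the first infimum is over all complex parameters and the other two are over all $p$-chains.

**Theorem 4.1.** *Assume* (4.4).

(a) *If a $p$-chain has length $l$ and the closures of its discs avoid $\Sigma$, then the complex parameters determined by* (4.5) *below satisfy $\rho(\mathscr L_{\Omega,\Gamma})<\tanh(l/2)$.*

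(b) *We have*

$$\tanh\frac d{2p}\le\tanh\frac{d^*}2\le\rho_o\le\tanh\frac d2.$$

**Proof.** (a) Delete the links of length zero, leaving a $k$-chain with $k\le p$. Put

$$x_0=1,\qquad x_j=e^{d_1+\dots+d_j},\qquad r=\frac{x_k-1}{x_k+1}=\tanh\frac l2.$$

The hyperbolic distance from $x_{j-1}$ to $x_j$ in the right half-plane is $d_j$. So there is a Möbius map $f_j/g_j$ of that half-plane onto $\Delta_j$ which takes $x_{j-1}$ to $z_{j-1}$ and $x_j$ to $z_j$. Here $f_j$ and $g_j$ are polynomials of degree at most one. Multiplying the pairs $(f_j,g_j)$ in turn by nonzero constants, we make both families $f$ and $g$ matched. Define

$$\begin{aligned}P(\lambda)&=\lambda^{p-k}(\lambda+r)^k\,q[f]\Big(x_k\frac{\lambda-r}{\lambda+r}\Big),\\Q(\lambda)&=\lambda^{p-k}(\lambda+r)^k\,q[g]\Big(x_k\frac{\lambda-r}{\lambda+r}\Big).\end{aligned} \tag{4.5}$$

The substitution $w=x_k(\lambda-r)/(\lambda+r)$ takes $\lambda=1$ to $x_0$ and $\lambda=\infty$ to $x_k$. It maps $|\lambda|<r$ onto $\operatorname{Re}w<0$.

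Since $z_0=1$ and $z_k=\infty$, we have

$$f_1(x_0)=g_1(x_0)\ne0,\qquad g_k(x_k)=0\ne f_k(x_k).$$

By Lemma 4.1(a), $P(1)=Q(1)\ne0$, $\deg P=p$ and $\deg Q\le p-1$. Thus Lemma 2.1(b) provides the parameters.

Let $\tau\in\Sigma$. As $\tau$ lies outside the closure of $\Delta_j$, the polynomial $f_j-\tau g_j$ has degree one and its zero lies in $\operatorname{Re}w<0$. So Lemma 4.1(b) applies to $q[f-\tau g]=q[f]-\tau q[g]$. Hence all zeros of $P-\tau Q$ lie in $|\lambda|<r$.

If the last product in (2.2) is nontrivial, then $0\in\Sigma$ by (4.4), and the zeros of that product are among those just considered. This proves (a).

(b) The first inequality follows from $d\le pd^*$, and the second from Lemma 3.1. The discs of any chain can be shrunk so that their closures avoid $\Sigma$, with an arbitrarily small change of length. The third inequality therefore follows from (a). $\square$

Neither of the bounds in terms of $d$ can be improved.

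**Theorem 4.2.** *Let $m=p$ and let the blocks have equal order.*

(a) *Let $\Sigma$ be real, with least point $\tau_1$ and greatest point $\tau_2$, where $\tau_1<\tau_2<1$. If $p=2$, or if $\Sigma=\{\tau_1,\tau_2\}$, then*

$$d=\log\frac{1-\tau_1}{1-\tau_2},\qquad\rho_o=\tanh\frac d{2p}.$$

(b) *Let $0<c<1$ and $\Sigma=\{\tau:\tau^N=c^N\}$. Then both $\rho_o$ and $\tanh(d/2)$ tend to $c$ as $N\to\infty$.*

**Proof.** (a) Put $\kappa=(1-\tau_1)/(1-\tau_2)$. The exterior of the circle with diameter $[\tau_1,\tau_2]$ is a $1$-chain of length $\log\kappa$.

For an arbitrary chain, $h(z)=(z-\tau_1)/(z-\tau_2)$ maps each $\Delta_j$ onto a disc omitting $0$ and $\infty$. Such a disc lies in a half-plane with $0$ on its boundary, and the Schwarz–Pick lemma gives

$$\log|h(z_{j-1})/h(z_j)|\le d_j.$$

Summing over $j$, we find that the length is at least $\log|h(1)/h(\infty)|=\log\kappa$. Hence $d=\log\kappa$.

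Let $r=\tanh(d/2p)$, and define $P$ and $Q$ by

$$P-\tau_1Q=(\lambda+r)^p,\qquad P-\tau_2Q=(\lambda-r)^p.$$

Since $(1+r)^p/(1-r)^p=\kappa$, condition (2.3) holds. For $p=2$ and $\tau\in[\tau_1,\tau_2]$ we have $P-\tau Q=\lambda^2+2\theta r\lambda+r^2$ with $-1\le\theta\le1$. In both cases, then, the spectral radius is $r$. By Theorem 4.1 it is optimal.

(b) The disc $|z|>c$ and Theorem 4.1 give $\rho_o\le\tanh(d/2)\le c$. Suppose that $\rho_o<r<c$ for infinitely many $N$, with $r$ fixed.

For suitable parameters, the monic polynomials $P-\tau Q$, $\tau\in\Sigma$, then have all zeros in $|\lambda|\le r$. Their coefficients are bounded. Taking two points of $\Sigma$ at distance at least $c$, we see that the coefficients of $P$ and $Q$ are bounded too.

Pass to a convergent subsequence. In the limit, $P$ is monic of degree $p$, $\deg Q<p$ and $P(1)=Q(1)$. Moreover, $P-\tau Q$ has no zero in $|\lambda|>r$ whenever $|\tau|=c$. In this region $P$ and $Q$ have no common zero, and $Q/P$ never has modulus $1/c$. Since $Q/P$ vanishes at $\infty$, it follows that $|Q/P|<1/c$ there. Schwarz's lemma at $\lambda=1$ now gives $1\le r/c$, a contradiction. $\square$

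**Remark 4.1.** The values in Theorem 4.2(a) are known, and serve here to show sharpness. For $p=2$, let $\underline\mu$ and $\bar\mu$ be the least and greatest moduli of the real Jacobi eigenvalues. Then we recover the value

$$\frac{\sqrt{1-\underline\mu^2}-\sqrt{1-\bar\mu^2}}{\sqrt{1-\underline\mu^2}+\sqrt{1-\bar\mu^2}}$$

of [13, Theorem 4.2]. The factor $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$ for stationary $p$-step methods appears in [1].

Theorem 4.1 extends the role of $\kappa$ to arbitrary complex spectra. With $K=e^d$ it reads

$$K^{1/p}\le\frac{1+\rho_o}{1-\rho_o}\le K.$$

In the two-cyclic case, the square root of $K$ attained for real spectra is thus the best possible for any spectrum.

**Remark 4.2.** The lower bounds in Theorem 4.1(b) come from Lemma 3.1, so they also hold for real parameters. The upper bound is proved only for complex parameters, because the polynomials (4.5) need not have real zeros even for a real chain. We have not determined the exact value of $\rho_o$ for a general spectrum.

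## References

[1] Y. Arjevani, S. Shalev-Shwartz and O. Shamir, On lower and upper bounds for smooth and strongly convex optimization problems, arXiv:1503.06833.

[2] M.L. Balinski, On the graph structure of convex polyhedra in $n$-space, *Pacific J. Math.* **11** (1961) 431–434.

[3] M.S. Floater and K. Hormann, Barycentric rational interpolation with no poles and high rates of approximation, *Numer. Math.* **107** (2007) 315–331.

[4] M.H. Gutknecht, Stationary and almost stationary iterative $(k,l)$-step methods for linear and nonlinear systems of equations, *Numer. Math.* **56** (1989) 179–213.

[5] A. Hadjidimos, The optimal solution to the problem of complex extrapolation of a first-order scheme, *Linear Algebra Appl.* **62** (1984) 241–261.

[6] A. Hadjidimos, A. Psimarni and A.K. Yeyios, On the convergence of the modified accelerated overrelaxation (MAOR) method, *Appl. Numer. Math.* **10** (1992) 115–127.

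[7] A. Hadjidimos and Y.G. Saridakis, Modified successive overrelaxation (MSOR) and equivalent 2-step iterative methods for collocation matrices, *J. Comput. Appl. Math.* **42** (1992) 375–393.

[8] A.J. Hughes Hallett, The convergence of accelerated overrelaxation iterations, *Math. Comp.* **47** (1986) 219–223.

[9] M. Jarnicki, P. Pflug and R. Zeinstra, Geodesics for convex complex ellipsoids, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **20** (1993) 535–543.

[10] R.S. Kulkarni and U. Pinkall, A canonical metric for Möbius structures and its applications, *Math. Z.* **216** (1994) 89–129.

[11] W. Niethammer and R.S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, *Numer. Math.* **41** (1983) 177–206.

[12] Q.I. Rahman and G. Schmeisser, *Analytic Theory of Polynomials* (Oxford Univ. Press, Oxford, 2002).

[13] Y. Song, On the convergence of the MAOR method, *J. Comput. Appl. Math.* **79** (1997) 299–317.

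[14] R.S. Varga, $p$-cyclic matrices: a generalization of the Young–Frankel successive overrelaxation scheme, *Pacific J. Math.* **9** (1959) 617–628.

[15] D.M. Young, *Iterative Solution of Large Linear Systems* (Academic Press, New York, 1971).

[16] X. Zeng, N. Ozay and M. Sznaier, Benefits of linear dynamic state feedback in co-stabilization, arXiv:2609.23692.
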